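# A Short Proof of Linear Convergence for the Regularized Information Basis Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

An information basis is a small set of matrices whose span replaces the full space of affine policies in a dynamic robust optimization problem. For linear problems with polyhedral uncertainty, Wei and Zhang build such a basis one matrix at a time and prove a contraction bound for the regularized form of their algorithm. We derive this bound, with the same constant, from a single first-order optimality condition. The proof needs no quotient reformulation, strong concavity, or exact regularization. When the constant and affine policy problems have finite values and the subproblems are solved exactly, it also shows that the true policy gap contracts for every positive regularization weight. The contraction factor can be taken independent of the iteration, although it depends on the instance and the weight. We also give short proofs of their termination theorem and, under symmetry and support hypotheses like theirs, of their two theorems on random instances.

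**Keywords:** robust optimization, affine policy, information basis, linear convergence

## 1 Introduction

A policy in dynamic robust optimization specifies how later decisions respond to the uncertainty observed so far. Affine policies [3] make the search for a good response tractable, but their coefficient matrices can be very large. One remedy is to set most entries to zero, which loses nothing for certain inventory problems [10]. Another is to combine only a few chosen matrices, called an information basis [2, 12].

Wei and Zhang [12] construct such a basis with their *information basis induced* (IBI) algorithm. Each iteration solves a relaxed dual problem and adds one cut, which corresponds to one new basis matrix. Their main convergence result [12, Theorem 4] concerns a variant with a quadratic regularizer of weight $\delta>0$. If the current dual solution has residual $x^\star\neq0$, the regularized optimality gap is multiplied in the next iteration by at most

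$$1-\frac{1}{\frac{2L}{\delta\|x^\star\|}-1},$$

where $L$ is a Lipschitz constant of the dual value as a function of the residual. This paper gives a simpler proof, based on the following observation.

> *The gradient of the regularizer is normal to the next cut. On that cut, the optimality condition of the current subproblem is therefore already a bound on the next policy cost.*

### 1.1 Related Work

The only earlier proof we know is the one in [12]. It passes to a value function on a quotient space and shows that this function is concave and Lipschitz. It then obtains quadratic growth from strong concavity and estimates the distance from the maximizer to the cut. These steps control the regularized value. The exact regularization theorem [9] is used to relate the iterates to the original problem when $\delta$ is sufficiently small.

Our tools are classical. Treating a scaled residual as a Lagrange multiplier is the basic step of the method of multipliers [11]. The face argument in Section 3.2 is modeled on the finite termination of proximal methods for polyhedral problems; see [7]. The cuts themselves are close to the constraint aggregation of Ermoliev, Kryazhimskii, and Ruszczyński [6], for which Davidson [4] studied regularization. Without the regularizer, the iteration is a dual form of the greedy subspace method analyzed by Drori and Taylor [5]. Our proofs use no result from these works.

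### 1.2 Contributions

We consider linear problems with polyhedral uncertainty, finite constant and affine policy values, and exactly solved subproblems.

- We prove [12, Theorem 4] from one gradient inequality in the original variables (Theorem 1 and Corollary 1). The same inequality bounds the true policy gap for every $\delta>0$.
- We deduce finite termination and, for $\delta>0$, an instance-dependent contraction factor that is the same in every iteration (Corollaries 2 and 3).
- We reprove the results on random instances [12, Theorems 2 and 3], under an invariance hypothesis and a support hypothesis, respectively. Here the underlying ideas are those of [12], and we shorten the arguments.

Section 2 describes the problem and the algorithm. Section 3 proves the main theorem, Section 4 treats random instances, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Notation

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, applied entrywise to matrices. We use $t_+:=\max\{t,0\}$, and a semicolon stacks rows.

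### 2.2 Problem Setting

Let $\Xi:=\{\xi\in\mathbb R^n\mid B\xi\le b\}$ be nonempty. Let $\mathcal F\subseteq\mathbb R^{m\times n}$ be the subspace of admissible coefficient matrices, such as those that respect the order in which information arrives. For a subspace $\mathcal T\subseteq\mathcal F$, the best policy $y(\xi)=p_0+T\xi$ with $T\in\mathcal T$ has cost

$$z(\mathcal T):=\min_{p_0,\;T\in\mathcal T}\Big\{\max_{\xi\in\Xi}\ \langle c,\xi\rangle+\langle a,y(\xi)\rangle\ \Big|\ C\xi\le Ay(\xi)\ \ \forall\xi\in\Xi\Big\}. \tag{1}$$

We assume that the constant policy value $z(\{0\})$ and the affine policy value $z(\mathcal F)$ are finite.

We recall the standard bidual of (1) [1, 12]. Put $\bar C:=[c^\intercal;C]$ and $\bar A:=[a^\intercal;-A]$, with rows numbered from $0$. Dualizing each maximization over $\Xi$ gives a linear program in $p_0$, $T$, and vectors $\pi_i\ge0$. It minimizes $\langle b,\pi_0\rangle+\langle a,p_0\rangle$ subject to $\pi_i^\intercal B=(\bar C+\bar AT)_{i:}$ for $i\ge0$ and $\langle b,\pi_i\rangle\le(Ap_0)_i$ for $i\ge1$. Its dual, with multipliers $V$ and $u$, is

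$$z(\mathcal T)=\max\{\phi(V)\mid V\in\mathcal V,\ \langle\bar AT,V\rangle=0\ \ \forall T\in\mathcal T\}, \tag{2}$$

where $\phi(V):=\langle\bar C,V\rangle$ and $\mathcal V$ is the polyhedron

$$\mathcal V:=\{V\mid BV^\intercal\le b\,(1,u^\intercal)\text{ for some }u\ge0\text{ with }A^\intercal u=a\}.$$

Let $P$ be the orthogonal projector onto $\bar A\mathcal F$. For $\mathcal T=\mathcal F$, the equations in (2) reduce to $PV=0$, so we call $PV$ the *residual* of $V$.

### 2.3 The IBI Algorithm

The algorithm depends only on the triple $(\mathcal V,\phi,P)$, so we define it in that generality.

**Definition 1** (IBI Iteration)**.** Let $\mathcal V$ be a convex subset of a Euclidean space, $\phi=\langle\bar C,\cdot\rangle$ a linear functional, and $P$ an orthogonal projector. For $\delta\ge0$, put $\hat\phi(V):=\phi(V)-\frac\delta2\|PV\|^2$. Starting from $\mathcal V_0:=\mathcal V$, let

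$$V_j\in\arg\max_{V\in\mathcal V_j}\hat\phi(V),\qquad X_j:=PV_j,\qquad \mathcal V_{j+1}:=\{V\in\mathcal V_j\mid\langle X_j,V\rangle=0\}. \tag{3}$$

With $z^\star:=\max\{\phi(V)\mid V\in\mathcal V,\ PV=0\}$, the *policy gap* and the *regularized gap* are

$$g_j:=\max_{V\in\mathcal V_j}\phi(V)-z^\star,\qquad \hat g_j:=\hat\phi(V_j)-z^\star.$$

No cut removes a point with zero residual, so $0\le\hat g_j\le g_j$.

For the bidual (2), this is Algorithm 1 of [12] when $\delta=0$ and its regularized variant when $\delta>0$. Indeed, the basis matrix $h(V_j)\in\mathcal F$ used there satisfies $\operatorname{vec}(\bar Ah(V_j))=GG^\dagger\operatorname{vec}(V_j)$, where the columns of $G$ span $\operatorname{vec}(\bar A\mathcal F)$. Since $GG^\dagger$ projects orthogonally onto the range of $G$, we have $\bar Ah(V_j)=X_j$. By (2), $g_j$ is then the excess cost of the best policy built from the first $j$ basis matrices.

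**Assumption 1.** The maxima in Definition 1 are attained, and $L>0$ satisfies

$$\phi(V)-z^\star\le L\|PV\|,\qquad\forall V\in\mathcal V. \tag{4}$$

This assumption always holds for (2). A linear or quadratic function that is bounded above on a nonempty polyhedron attains its maximum [8]. An optimal multiplier $Y$ for the constraint $PV=0$ satisfies $\phi(V)-z^\star\le\langle Y,PV\rangle$ on $\mathcal V$, which gives (4) for every positive $L\ge\|Y\|$.

The constant used in [12] also qualifies. It is a Lipschitz constant of $\psi(X):=\max\{\phi(V)\mid V\in\mathcal V,\ PV=X\}$, and $\psi(0)=z^\star$.

## 3 Algorithm Analysis

### 3.1 Convergence Rate

**Theorem 1.** *Let $\delta>0$ and suppose Assumption 1 holds. Then $X_j$ does not depend on the choice of maximizer. If $X_j\ne0$, then $\hat g_j>0$, the number $\theta_j:=\delta\|X_j\|/L$ lies in $(0,1]$, and*

$$g_{j+1}\le(1-\theta_j)\,g_j,\qquad\quad \hat g_{j+1}\le g_{j+1}\le\Big(1-\frac1{2/\theta_j-1}\Big)\hat g_j. \tag{5}$$

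*Proof.* The gradient of $\hat\phi$ at $V_j$ is $\bar C-\delta X_j$. Since $V_j$ is a maximizer over a convex set,

$$\langle\bar C-\delta X_j,\;V-V_j\rangle\le0,\qquad\forall V\in\mathcal V_j. \tag{6}$$

We have $\langle X_j,V_j\rangle=\|X_j\|^2$, while $\langle X_j,V\rangle=0$ on $\mathcal V_{j+1}$. On that set, (6) therefore reads $\phi(V)\le\phi(V_j)-\delta\|X_j\|^2$. With $s:=\phi(V_j)-z^\star$, this gives

$$0\le g_{j+1}\le s-\delta\|X_j\|^2. \tag{7}$$

Suppose $X_j\neq0$. Then $s>0$, and $t:=\delta\|X_j\|^2/s$ satisfies $\theta_j\le t\le1$ by (4) and (7). In terms of $t$,

$$g_{j+1}\le(1-t)s,\qquad g_j\ge s,\qquad\hat g_j=(1-t/2)s>0.$$

Hence $g_{j+1}/g_j\le1-t$ and $g_{j+1}/\hat g_j\le1-1/(2/t-1)$. Both bounds decrease in $t$, which proves (5).

Finally, let $V'$ be another maximizer. Adding (6) for $V_j$, evaluated at $V'$, to (6) for $V'$, evaluated at $V_j$, gives $\delta\|PV'-X_j\|^2\le0$. □

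Wei and Zhang state their theorem in terms of $\psi$. The regularizer is constant on each set $\{V\mid PV=X\}$, so the maximum of $\hat\phi$ over the points of $\mathcal V$ with residual $X$ is $\psi(X)-\frac\delta2\|X\|^2$. Their statement is the following special case.

**Corollary 1** ([12, Theorem 4])**.** *Let $\mathcal X$ be a compact convex set containing $0$, and let $\psi$ be concave and $L$-Lipschitz on $\mathcal X$ with $\psi(0)=0$. For $\delta>0$, the function $\hat\psi(x):=\psi(x)-\frac\delta2\|x\|^2$ has a unique maximizer $x^\star$. If $x^\star\ne0$, then*

$$\frac{\max\{\hat\psi(x)\mid x\in\mathcal X,\ \langle x^\star,x\rangle=0\}}{\hat\psi(x^\star)}\le1-\frac1{\frac{2L}{\delta\|x^\star\|}-1}.$$

*Proof.* Apply Theorem 1 to $\mathcal V=\{(x,t)\mid x\in\mathcal X,\ t\le\psi(x)\}$, with $\phi(x,t)=t$ and $P(x,t)=(x,0)$. The left-hand side is $\hat g_1/\hat g_0$. □

**Remark 1.** Inequality (7) bounds the *unregularized* objective on the next cut. This is why no exact regularization theorem, and no smallness of $\delta$, is needed. The condition $\delta\le L/\|x^\star\|$, imposed in [12, Remark 1], holds automatically. The normalizations in [12, Assumption 1] are also unnecessary.

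### 3.2 Termination and a Uniform Rate

**Corollary 2** ([12, Theorem 1])**.** *Let $\delta\ge0$ and suppose Assumption 1 holds. Then $X_j=0$ for some $j\le\operatorname{rank}P$, and $X_j=0$ implies $g_j=0$.*

*Proof.* For $i<j$ we have $\langle X_i,X_j\rangle=\langle X_i,V_j\rangle=0$. The residuals are thus mutually orthogonal in the range of $P$, which proves the first claim. If $X_j=0$, then $\mathcal V_{j+1}=\mathcal V_j$ and $s\le0$. Inequality (7), whose derivation allows $\delta=0$, gives $g_j=g_{j+1}=0$. □

The factors in (5), like the one in [12], approach one as $\|X_j\|$ tends to zero. The next result is not needed for Corollary 1, but it removes this dependence on the iterate.

For a polyhedron $\mathcal V$, let $\sigma$ be the least distance from $0$ to $P(F)$ over the nonempty faces $F$ of $\mathcal V$ with $0\notin P(F)$. Set $\sigma=\infty$ if there is no such face. There are finitely many faces and their projections are closed, so $\sigma>0$.

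**Corollary 3.** *Let $\mathcal V$ be a polyhedron, let $\delta>0$, and suppose Assumption 1 holds. Then*

$$g_{j+1}\le(1-\delta\sigma/L)_+\;g_j,\qquad\forall j\ge0.$$

*Proof.* If $\|X_j\|\ge\sigma$, apply (5). Otherwise, the face that has $V_j$ in its relative interior contains a point $U$ with $PU=0$. Both $U$ and $V_j$ satisfy the first $j$ cuts, so $V_j-\epsilon(U-V_j)\in\mathcal V_j$ for small $\epsilon>0$. Substituting this point in (6) gives

$$\phi(V_j)-\delta\|X_j\|^2\le\phi(U)\le z^\star.$$

By (7), $g_{j+1}=0$. □

## 4 Random Instances

The remaining theorems of [12] concern one unregularized iteration in a normalized model. An *instance* is a pair $(\mathcal X,\psi)$, where $\mathcal X$ is a polytope in the unit ball with $0$ on its boundary, and $\psi:\mathcal X\to[0,1]$ is piecewise linear, concave, and zero on the boundary. As in [12], the quantities whose expectations are taken are understood to be measurable.

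### 4.1 The Cut is Optimal on Average

Fix $x^\star\ne0$ and consider instances with $\psi(x^\star)>0$, as the uniqueness statement in [12, Proposition 5] requires. Then $x^\star$ is interior to $\mathcal X$. A cut whose normal $w\neq0$ satisfies $\langle w,x\rangle\ge0$ on $\mathcal X$ meets only the boundary, so it closes the gap at once.

**Definition 2** (Plummet Vector [12])**.** Among unit vectors $w$ with $\langle w,x\rangle\ge0$ on $\mathcal X$, the *plummet vector* $w(\mathcal X)$ maximizes $\langle w,x^\star\rangle$.

**Theorem 2.** *Let $\mathcal X$ be a random polytope with $0$ on its boundary and $x^\star$ in its interior. Suppose its law is invariant under the orthogonal maps that fix $x^\star$. Then $w(\mathcal X)$ is unique, and $\mathbb E[w(\mathcal X)]=\lambda x^\star$ for some $\lambda>0$.*

*Proof.* Since $0$ is a boundary point, some nonzero $v$ satisfies $\langle v,x\rangle\ge0$ on $\mathcal X$. Since $x^\star$ is interior, every such $v$ has $\langle v,x^\star\rangle>0$. After rescaling, $w(\mathcal X)$ is therefore the direction of the unique shortest vector in the nonempty closed convex set

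$$\{v\mid\langle v,x^\star\rangle=1,\ \ \langle v,x\rangle\ge0\ \ \forall x\in\mathcal X\}.$$

Let $Q$ fix $x^\star$ and act as $-I$ on its orthogonal complement. The description above involves only inner products, so $w(Q\mathcal X)=Qw(\mathcal X)$. Invariance gives $\mathbb E[w]=Q\,\mathbb E[w]$, and hence $\mathbb E[w]=\lambda x^\star$. Finally, $\lambda\|x^\star\|^2=\mathbb E\langle w,x^\star\rangle>0$. □

This contains [12, Theorem 2]. There, an isometry-invariant law is conditioned on $x^\star\in\mathcal X$, which preserves invariance under maps that fix $x^\star$. A second average is then taken over the functions $\psi$ maximized at $x^\star$. The reflection $Q$ comes from that proof. The saving here is that $w(\mathcal X)$ does not depend on $\psi$, so the second average, and any invariance of the law of $\psi$, can be dropped.

### 4.2 Expected Convergence Rate

Let $\mathcal X^\star$ be the set of maximizers of $\psi$, and let $z_0$ be the maximum value. The algorithm selects any $x_0\in\mathcal X^\star$ and obtains

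$$z_1:=\max\{\psi(x)\mid x\in\mathcal X,\ \langle x_0,x\rangle=0\}.$$

Put $\rho:=z_1/z_0$ if $z_0>0$, and $\rho:=0$ otherwise.

A support hypothesis needs a topology, which [12] leaves implicit. We use the Hausdorff distance between the polytopes

$$H(\mathcal X,\psi):=\{(x,t)\mid x\in\mathcal X,\ 0\le t\le\psi(x)\}.$$

The proof also applies to any finer topology. Support refers to the joint law of $(\mathcal X,\psi)$, as it does in the proof of [12, Theorem 3].

**Theorem 3.** *Suppose the support of the law contains an instance with $\langle x,x'\rangle\ne0$ for all $x,x'\in\mathcal X^\star$. Then $\mathbb E[\rho]<1$.*

*Proof.* Let $\mathfrak O$ be the set of instances that have two orthogonal maximizers, not necessarily distinct. This set is closed. Indeed, if $H_i\to H$, then the maximum heights converge. By compactness, pairs of highest points of $H_i$ with orthogonal $x$-components have a subsequence converging to such a pair in $H$.

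The complement of $\mathfrak O$ is thus open and meets the support, so it has positive probability. On this complement the cut contains no maximizer, so $\rho<1$. Since $\rho\le1$ everywhere, the claim follows. □

The hypothesis holds if the support contains an instance with $z_0>0$ whose maximizers span an acute-angled cone, and in particular an instance with a single nonzero maximizer. Every fully supported law qualifies, since a pyramid over a simplex gives such an instance. We thus recover [12, Theorem 3 and Corollary 2], without requiring the instance to be interior to the support.

## 5 Conclusion

The contraction bound for the regularized IBI algorithm follows from evaluating its optimality condition on the next cut. The same inequality controls the true policy gap for every positive regularization weight. Because the bidual is polyhedral, it also yields a factor that is uniform over the iterations.

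This factor depends on the instance and may be close to one. Our analysis also assumes exact subproblem solutions, so it does not cover the stochastic coordinate descent variant of [12]. An approximate form of (6) would be a natural starting point for that case.
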